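\documentclass[11pt, a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Moment Problem when any three constraints are disjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that alternating projections between the cone of a Hilbert lattice and an affine subspace of arbitrary finite codimension which meets it converge in norm, provided that the subspace is defined by vectors satisfying $|v_i|\land|v_j|\land|v_k|=0$ for distinct $i,j,k$. Battistoni and Miglierina obtained this for linear subspaces and pairwise disjoint vectors. In $\ell^2(\N)$ it is enough that any three supports have finite intersection. Both statements follow from a theorem on constraints which are piecewise of dimension at most two, and this bound is optimal.
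\end{abstract}
\maketitle

\section{Introduction}
Let $A$ and $B$ be closed convex subsets of a real Hilbert space $X$ with $A\cap B\neq\emptyset$. The {\em convex feasibility problem} asks for a point of $A\cap B$. A classical way to look for one is to fix $b_0\in X$ and form the {\em alternating projection sequences}
$$a_{n+1}\coloneqq P_A(b_n),\qquad b_{n+1}\coloneqq P_B(a_{n+1}).$$
They converge in norm if both sets are subspaces, by a theorem of von Neumann \cite{vN}. In general they converge weakly to a point of $A\cap B$, as shown by Bregman \cite{Br}, and an example of Hundal \cite{Hu} shows that norm convergence can fail. For polyhedral cones the trajectories even have finite length, see Bauschke and Tung \cite{BT}.

In the {\em moment problem}, $X$ is a Hilbert lattice, $B$ is the cone $X^+$, which is not polyhedral in infinite dimension, and
$$A=\{x\in X\colon \ip{x}{v_i}=c_i,\ i=1,\dots,N\}.$$
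Let $Q$ be the orthogonal projection onto $V\coloneqq\spa\{v_1,\dots,v_N\}$. By the work of Bauschke and Borwein \cite[Section 5]{BB}, in the form given by Borwein, Sims and Tam \cite[Theorem 3.13]{BST}, each of the following conditions implies norm convergence:
\begin{itemize}
\item $V\cap X^+=\{0\}$;
\item $Q(X^+)\subseteq X^+\cup(-X^+)$;
\item $N=1$.
\end{itemize}
Norm convergence was conjectured for every $N$, see \cite{BST}. Battistoni and Miglierina \cite{BM} proved it when all $c_i$ vanish and the $v_i$ are pairwise disjoint. In $\ell^2(\N)$ they also treated supports with finite pairwise intersections, under sign conditions on the $v_i$. They proposed removing the sign conditions, allowing infinite intersections, and passing to affine subspaces.

We prove norm convergence for all $N$ and all consistent data $c_i$ when every point belongs to the supports of at most {\em two} of the $v_i$. Nothing is assumed about signs, orthogonality, or which pairs of vectors overlap. In the disjoint case of \cite{BM} the iteration splits into independent problems of codimension one. Here it does not split, since overlaps may link all the constraints together. We show instead that the trajectory has finite quadratic variation.

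Section 2 collects the notation and two general lemmas. Section 3 contains the main theorem and its corollaries. In Section 4 we show that ``two'' cannot be replaced by ``three'', and so we determine all the finite unions of subspaces $D\subseteq\R^N$ for which the pointwise condition $(v_1,\dots,v_N)\in D$ guarantees norm convergence.

\section{Preliminary notions}
\subsection{Hilbert lattices}
Every Hilbert lattice is isometrically lattice isomorphic to some $L^2(Y,\mu)$ \cite[Cor.~2.7.5]{MN}. We therefore take $X=L^2(Y,\mu)$, and pointwise statements are meant almost everywhere. The projection onto $X^+$ is $x\mapsto x^+$. Two vectors are {\em disjoint} if $|x|\land|y|=0$, and two subspaces are disjoint if each vector of one is disjoint from each vector of the other.

We call a subspace $V\subseteq X$ {\em piecewise planar} if it is contained in the sum of finitely many pairwise disjoint subspaces of dimension at most $2$. Equivalently, $Y$ has a finite measurable partition such that $\dim(\one_EV)\le2$ for each of its sets $E$. This puts no bound on the finite number $\dim V$.

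\subsection{Estimates for alternating projections}
Let $V\subseteq X$ be finite-dimensional, $z\in X^+$ and $A\coloneqq z+V^\perp$. After one step of the iteration we may assume $b_0\in X^+$. Put
$$d_n\coloneqq Q(b_n-z),\qquad S_n\coloneqq\sum_{j<n}d_j\in V,$$
so that $a_{n+1}=b_n-d_n$ and $b_{n+1}=(b_n-d_n)^+$. Intervals of time are intervals of integers, and they are {\em non-overlapping} if any two share at most an endpoint. For $J=[k,n]$ let
\begin{gather*}
\Delta(J)\coloneqq b_n-b_k,\qquad S(J)\coloneqq S_n-S_k,\qquad y(J)\coloneqq\Delta(J)+S(J),\\
\ell(J)\coloneqq\sum_{k\le j<n}\|d_j\|^2,\qquad h(J)\coloneqq\max_{l,l'\in J}\|b_l-b_{l'}\|.
\end{gather*}
All these quantities are $0$ if $J$ is empty. The splitting of $\Delta(J)$ into a positive and a finite-dimensional term is also used in \cite[Section 3]{BST}. Part (e) below is the usual solution of Lindley's recursion \cite{Li}.

\begin{lem}\label{basic}
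Let $J=[k,n]$.
\begin{itemize}
\item[(a)] $\|b_{j+1}-b_j\|\le\|d_j\|$ and $\sum_j\|d_j\|^2<\infty$. The sequences $\{b_j\}$ and $\{\ip{z}{S_j}\}$ are bounded.
\item[(b)] $\|d_r\|\,\|S(J)\|\le\ell(J)$ for $r\ge n$.
\item[(c)] $y(J)\ge0$, and $y(J)=0$ at the points where $b_l>0$ for all $l\in J$.
\item[(d)] $\ip{b_n}{y(J)}\le\frac12\|\Delta(J)\|^2+2\ell(J)$.
\item[(e)] $b_n=\hat b_n+e_n$, where $\hat b_n\coloneqq\max_{l\le n}(S_l-S_n)\ge0$ and $b_0=e_0\ge e_1\ge\dots\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
We have $y([j,j+1])=(b_j-d_j)^-$, which is disjoint from $b_{j+1}$. This gives (c). Part (b) holds because $\|d_j\|=\dist(b_j,A)$ is non-increasing.

Since $P_{X^+}$ is non-expansive, $\|b_{j+1}-b_j\|\le\|d_j\|$ and $\|b_{j+1}-z\|^2\le\|b_j-z\|^2-\|d_j\|^2$. Moreover $\ip{b_{j+1}}{d_j}=\ip{b_{j+1}}{b_j-b_{j+1}}$, whence
$$\ip{z}{d_j}=\tfrac12\big(\|b_j\|^2-\|b_{j+1}\|^2-\|b_{j+1}-b_j\|^2\big)-\ip{d_{j+1}}{d_j}.$$
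Summing gives (a). For (d), sum over $k\le j<n$ the estimate
\begin{align*}
\ip{b_n}{y([j,j+1])}&=\ip{b_n-b_{j+1}}{b_{j+1}-b_j}+\ip{d_n-d_{j+1}}{d_j}\\
&\le\tfrac12\big(\|b_n-b_j\|^2-\|b_n-b_{j+1}\|^2\big)+2\|d_j\|^2.
\end{align*}
Finally $b_{j+1}+S_{j+1}=(b_j+S_j)\lor S_{j+1}$, so (e) holds with $e_n=(b_0-\max_{l\le n}S_l)^+$.
\end{proof}

\subsection{Signs of almost orthogonal vectors}
The next lemma rests on the conformal decomposition of vectors in a subspace, an idea taken from Rockafellar \cite{Ro}.

\begin{lem}\label{sign}
For every subspace $\mathcal L\subseteq\R^d$ there is $c>0$ with the following property. If $F\in\R^d$, $\xi\in\mathcal L$, $\xi_\alpha\ne0$ and $\dist(F,\mathcal L^\perp)<c|F_\alpha|$, then some index $\beta$ satisfies
$$F_\beta\xi_\beta<0,\qquad|F_\beta|\ge c|F_\alpha|,\qquad|\xi_\beta|\ge c|\xi_\alpha|.$$
\end{lem}

\begin{proof}
Fix a finite set $\Gamma$ containing generators of the intersection of $\mathcal L^\perp$ with each closed orthant. Let $G$ be the projection of $F$ onto $\mathcal L^\perp$. If $c\le1/4$, then $|G_\alpha|\ge\frac34|F_\alpha|>0$. Write $G=\sum t_\gamma\gamma$, with $t_\gamma\ge0$ and all the $\gamma\in\Gamma$ involved lying in one orthant. One of them has $t_\gamma|\gamma_\alpha|\ge|G_\alpha|/|\Gamma|$. As $\gamma\perp\xi$, there is $\beta$ with $\gamma_\beta\xi_\beta\le-|\gamma_\alpha\xi_\alpha|/d$. Hence $G_\beta\xi_\beta<0$, and
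$$|\xi_\beta|\ge c_1|\xi_\alpha|,\qquad|G_\beta|\ge t_\gamma|\gamma_\beta|\ge c_1|G_\alpha|$$
for some $c_1\in(0,1]$ depending only on $\Gamma$ and $d$. Take $c=c_1/4$.
\end{proof}

\section{Main result: piecewise planar subspaces}

\begin{thm}\label{main}
Let $X$ be a Hilbert lattice, let $V\subseteq X$ be piecewise planar, and let $A$ be a translate of $V^\perp$ which meets $X^+$. For every starting point, the alternating projection sequences with respect to $A$ and $X^+$ converge in norm to a point of $A\cap X^+$. Moreover,
\begin{equation}\label{qv}
\sup_{n_0<n_1<n_2<\cdots}\ \sum_k\|b_{n_{k+1}}-b_{n_k}\|^2<\infty.
\end{equation}
\end{thm}

We first give an example to which the earlier criteria do not apply.

\begin{rmk}
Let $N\ge3$, let $\omega\in X=L^2(1,N)$, and put $v_j\coloneqq\omega\chi_j$ for $1\le j\le N$, where $\chi_j(t)\coloneqq(1-|t-j|)^+$. Their span $V$ is piecewise planar. Suppose that $\omega>0$. Then $0\ne\omega\in V\cap X^+$, and $V$ is not a sublattice, because $|v_1-v_2|\notin V$. Hence $V$ has no disjoint basis, for the vectors of such a basis would have constant sign. Also $Q(X^+)\not\subseteq X^+\cup(-X^+)$. Otherwise $\ip{Qx}{\omega}=\ip{x}{\omega}$ would make $Q$ positive, and $|v|\le Q|v|$ would force $|v|=Q|v|\in V$ for all $v\in V$.
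\end{rmk}

It suffices to prove \eqref{qv}, since it makes $\{b_n\}$ a Cauchy sequence and $d_n\to0$. We assume $V\ne\{0\}$. The plan is to describe $S_n$ by two coordinates on each piece of $Y$, and to cut time into epochs during which the range of a coordinate doubles. If \eqref{qv} fails, we find intervals on which each coordinate either is well controlled or changes epoch so quickly that it can be discarded. The remaining coordinates then produce a matrix whose rank is too large.

Below, $C$ and $c$ are positive constants which may depend on $V$, $z$ and $b_0$, but not on times or on the parameters $T,K,M$.

\subsection{Coordinates and epochs}

\begin{lem}\label{normal}
There are disjoint measurable sets $Y_1,\dots,Y_m$, vectors $w_i,f_i\in X^+$ vanishing outside $Y_i$, vectors $p_i\in X^+$ and linear functionals $\sigma_i,s_i$ on $V$ such that
$$\lambda=\sum_{i=1}^m\big(\sigma_i(\lambda)w_i+s_i(\lambda)f_i\big),\qquad s_i(\lambda)=\ip{p_i}{\lambda}\qquad(\lambda\in V),$$
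and $(w_i-tf_i)^+\neq0$ for all $i$ and all $t>0$.
\end{lem}

\begin{proof}
Take a set $E$ of the partition with $\one_EV\ne\{0\}$, and split it according to the sign of a non-zero element of $\one_EV$. Where this element vanishes the dimension is at most $1$, and there we split once more. Discard the sets on which $V$ vanishes. On each remaining set $E$, the space $\one_EV$ contains a unit vector $p$ which is strictly positive on $E$. So there are $u\perp p$, possibly zero, and a functional $\tau$ such that $\one_E\lambda=\ip{p}{\lambda}p+\tau(\lambda)u$ for $\lambda\in V$.

The $Y_i$ are the non-null sets among the $E\cap\{\pm u>0\}$ and $E\cap\{u=0\}$. On $E\cap\{\pm u>0\}$, let $\kappa$ be the essential infimum of $p/|u|$ and put
$$w_i=|u|,\qquad f_i=p-\kappa|u|,\qquad s_i=\ip{p}{\cdot},\qquad\sigma_i=\pm\tau+\kappa s_i.$$
Then $f_i/w_i$ has essential infimum $0$ on $Y_i$. On $E\cap\{u=0\}$ put $w_i=p$, $f_i=0$, $\sigma_i=\ip{p}{\cdot}$ and $s_i=0$.
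\end{proof}

We list the $2m$ pairs $(\sigma_i,w_i)$, $(s_i,f_i)$ as $(\xi_\alpha,\phi_\alpha)$, $\alpha\in\Lambda$, and call them {\em coordinates}. The symbols $\sigma_i$ and $s_i$ also denote the corresponding indices. Note that
\begin{equation}\label{mono}
s_i(S(J))=\ip{p_i}{y(J)}-\ip{p_i}{\Delta(J)}\ge-C,
\end{equation}
so $s_i(S_n)$ is non-decreasing up to a bounded error. Let $\mathcal L\coloneqq\{(\xi_\alpha(\lambda))_\alpha\colon\lambda\in V\}$. From $\sum_\alpha\ip{x}{\phi_\alpha}\xi_\alpha(\lambda)=\ip{Qx}{\lambda}$ we get
\begin{equation}\label{dist}
\dist\big((\ip{x}{\phi_\alpha})_\alpha,\mathcal L^\perp\big)\le C\|Qx\|\qquad(x\in X).
\end{equation}

Fix $\rho>0$ with $|\xi_\alpha(d_n)|\le\rho/2$ for all $\alpha$ and $n$. For $j\ge0$ put
$$\rho_j\coloneqq2^j\rho,\qquad R_\alpha(n)\coloneqq\rho\lor\max_{l\le n}|\xi_\alpha(S_l)|,\qquad t_{\alpha,j}\coloneqq\inf\{n\colon R_\alpha(n)\ge\rho_j\}.$$
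The {\em epochs} of $\alpha$ are the intervals $I_{\alpha,j}\coloneqq[t_{\alpha,j},t_{\alpha,j+1}]$ with $t_{\alpha,j}<\infty$. The last one, if there is one, is unbounded. By the choice of $\rho$,
\begin{equation}\label{epoch}
\rho_j\le R_\alpha\le3\rho_j\ \text{ on }I_{\alpha,j},\qquad|\xi_\alpha(S(I_{\alpha,j}))|\ge\rho_j/2\ \text{ if }t_{\alpha,j+1}<\infty.
\end{equation}

Fix a time $T$. For $\Sigma\subseteq\Lambda$, call an interval {\em $\Sigma$-slow} if, for each $\alpha\in\Sigma$, it lies in one epoch of $\alpha$. Let $\Theta_T^\Sigma$ be the maximum of $\sum_Jh(J)^2$ over all families of non-overlapping $\Sigma$-slow intervals in $[0,T]$, and let $\Theta_T\coloneqq1+\Theta^\emptyset_T$. We have to show that $\Theta_T$ is bounded. For $t_{\alpha,j}\le T$ put
$$B_{\alpha,j}\coloneqq\rho_j\max\{\ip{b_r}{\phi_\alpha}\colon t_{\alpha,j}\le r\le T\}.$$

\subsection{Two summation lemmas}

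\begin{lem}\label{sumB}
$\sum_{\alpha,j}B_{\alpha,j}\le C\Theta_T$.
\end{lem}

\begin{proof}
Let the {\em rank} of $(\alpha,j)$ be the number of $\beta\in\Lambda$ with $t_{\beta,j}\le t_{\alpha,j}$. If $j'>j$ and $t_{\alpha',j'}\le t_{\alpha,j}$, then $(\alpha',j')$ has smaller rank than $(\alpha,j)$, because each $\beta$ counted for $(\alpha',j')$ satisfies $t_{\beta,j}<t_{\alpha,j}$. Let $\mathcal B_q$ be the sum of the $B_{\alpha,j}$ of rank at most $q$, so that $\mathcal B_0=0$ and $\mathcal B_{2m}$ is the whole (finite) sum. We claim that for every integer $K\ge1$
\begin{equation}\label{rec}
\mathcal B_q\le C\mathcal B_{q-1}+C2^{-K}\mathcal B_{2m}+C2^K\Theta_T\qquad(1\le q\le2m).
\end{equation}
Iterating \eqref{rec} and taking $K$ large proves the lemma.

Let $j_0\ge1$ be a large constant. The terms with $j<j_0$ contribute at most $C$. Let $(\alpha,j)$ have rank at most $q$, with $j\ge j_0$. Let $r$ attain the maximum in $B_{\alpha,j}$, and put $I=I_{\alpha,j-1}$ and $\lambda=S(I)$. Then $|\xi_\alpha(\lambda)|\ge\rho_j/4$.

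Adjoin to the coordinates the functional $\xi_0=-\ip{z}{\cdot}$, and consider the vector with entries $F_0=1$ and $F_\beta=\ip{b_r}{\phi_\beta}\ge0$. As in \eqref{dist}, its distance from the orthogonal complement of the enlarged space $\mathcal L$ is at most $C\|Q(b_r-z)\|=C\|d_r\|$. Lemma \ref{sign} leaves two possibilities. The first is $F_\alpha\le C\|d_r\|$. Then $B_{\alpha,j}\le C\|d_r\|\|\lambda\|\le C\ell(I)$, and these terms contribute at most $C$. The second is that $F_\beta\ge cF_\alpha$ and $\xi_\beta(\lambda)\le-c\rho_j$ for some $\beta$. For $j_0$ large, Lemma \ref{basic}(a) and \eqref{mono} force $\beta=\sigma_i$ for some $i$. Thus
$$B_{\alpha,j}\le C\rho_j\ip{b_r}{w_i},\qquad t\coloneqq-\sigma_i(\lambda)\ge c\rho_j.$$

If $r\in I_{\sigma_i,j'}$ with $j'\ge j+K$, then $B_{\alpha,j}\le C2^{j-j'}B_{\sigma_i,j'}$. These terms contribute at most $C2^{-K}\mathcal B_{2m}$.

For the remaining terms, Lemma \ref{basic}(e), \eqref{mono} and \eqref{epoch} give
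\begin{equation}\label{upper}
b_r\le b_0+6\cdot2^K\rho_jw_i+Cf_i\quad\text{on }Y_i.
\end{equation}
Let $u\coloneqq s_i(\lambda)$. Since $y(I)\ge0$, we have $tw_i-uf_i\le\Delta(I)$ on $Y_i$. If $u<6\rho_j$, then $t\|(w_i-6c^{-1}f_i)^+\|\le C$, which Lemma \ref{normal} excludes for $j_0$ large. Hence $u\ge6\rho_j$. Put $g_j\coloneqq\rho_jw_i\one_{\{2uf_i\le tw_i\}}$. Then $g_j\le C|\Delta(I)|$ and $\rho_jw_i\le g_j+Cuf_i$, so
$$B_{\alpha,j}\le C\ip{b_r}{g_j}+Cu\ip{b_r}{f_i}.$$
We sum both terms over $j$, for fixed $\alpha$ and $i$.

We have $\sum_j\|g_j\|^2\le C\Theta_T$. As the $\rho_j$ form a geometric sequence, $(\sum_jg_j)^2\le4\sum_jg_j^2$ pointwise. By \eqref{upper}, the first terms therefore add up to at most
$$C2^K\sum_j\|g_j\|^2+C\Big\|\sum_jg_j\Big\|\le C2^K\Theta_T.$$

For the second terms, note that $|R_{s_i}(n)-s_i(S_n)|\le C$ by \eqref{mono}. So the real interval
$$U_j\coloneqq\big(R_{s_i}(t_{\alpha,j-1}),R_{s_i}(t_{\alpha,j})\big)\cap(\rho_{j+1},\infty)$$
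has length $|U_j|\ge u-C-2\rho_j\ge u/2$ for $j_0$ large. If $U_j$ meets $[\rho_{j'},\rho_{j'+1})$, then $j'>j$ and $t_{s_i,j'}\le t_{\alpha,j}\le r$. In that case $(s_i,j')$ has rank at most $q-1$ and $\ip{b_r}{f_i}\le B_{s_i,j'}/\rho_{j'}$. Hence
$$u\ip{b_r}{f_i}\le2\sum_{j'}B_{s_i,j'}\frac{|U_j\cap[\rho_{j'},\rho_{j'+1})|}{\rho_{j'}}.$$
The $U_j$ are disjoint, so the sum over $j$ is at most $2\mathcal B_{q-1}$. This proves \eqref{rec}.
\end{proof}

For $J=[k,n]\subseteq[0,T]$ define
\begin{align*}
W(J)&\coloneqq\sum_i\ip{p_i}{y(J)}\max_{n\le r\le T}\ip{b_r}{f_i},\\
\pi_\alpha(J)&\coloneqq\max_{J'\subseteq J}|\ip{\Delta(J')}{\phi_\alpha}|\cdot\max_{J'\subseteq J}|\xi_\alpha(S(J'))|.
\end{align*}
We have $W(J)\le\sum_{i,j}\ip{p_i}{y(J\cap I_{s_i,j})}B_{s_i,j}/\rho_j$. Also $\ip{p_i}{y([0,T]\cap I_{s_i,j})}\le C\rho_j$ by \eqref{mono} and \eqref{epoch}. So Lemma \ref{sumB} gives, for non-overlapping intervals,
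\begin{equation}\label{sumW}
\sum_JW(J)\le C\Theta_T.
\end{equation}

\begin{lem}\label{tame}
For every $M\ge1$ there is $K_0$, independent of $T$, such that the following holds for $K\ge K_0$ and $\alpha\in\Lambda$. If $\mathcal J$ is a family of non-overlapping $\{\alpha\}$-slow intervals in $[0,T]$ with
$$\ell(J)+W(J)\le Mh(J)^2\quad\text{and}\quad\pi_\alpha(J)>Kh(J)^2\qquad(J\in\mathcal J),$$
then $\sum_{J\in\mathcal J}h(J)^2\le C\Theta_T/K$.
\end{lem}

\begin{proof}
Let $J=[k,n]\in\mathcal J$ and $h=h(J)$, which is positive. Choose $l\in J$ and $J'\subseteq J$ such that $x=b_l-b_n$ and $\lambda=S(J')$ satisfy
$$FR>Kh^2/2,\qquad\text{where }F\coloneqq|\ip{x}{\phi_\alpha}|,\quad R\coloneqq|\xi_\alpha(\lambda)|.$$
Suppose that $n\le r\le T$, $0\le q\le b_r$ and $\|q\|\le2h$. By \eqref{mono}, $\ip{q}{f_i}|s_i(\lambda)|\le W(J)+Ch^2$. On $Y_i$ we have $\sigma_i(\lambda)w_i=y(J')-\Delta(J')-s_i(\lambda)f_i$. Therefore
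\begin{equation}\label{two}
-CMh^2\le\ip{q}{\phi_\beta}\,\xi_\beta(\lambda)\le\ip{b_r}{y(J)}+CMh^2\qquad(\beta\in\Lambda).
\end{equation}

Apply Lemma \ref{sign} and \eqref{dist}, noting that $\|Qx\|\le2\|d_l\|$. Either $F\le C\|d_l\|$, and we say that $J$ has type $0$, or there is $\beta$ for which $\ip{x}{\phi_\beta}$ and $\xi_\beta(\lambda)$ have opposite signs and moduli at least $cF$ and $cR$. If $\xi_\beta(\lambda)>0$, then \eqref{two} with $q=x^-\le b_n$ and Lemma \ref{basic}(d) give $FR\le CMh^2$, which is false for $K_0$ large. So
$$\ip{x^+}{\phi_\beta}\ge cF,\qquad\xi_\beta(\lambda)\le-cR,$$
and we say that $J$ has type $\beta$.

Let $\tilde J\in\mathcal J$ be a later interval of the same type, with $h(\tilde J)\le2h$ and with data $\tilde l,\tilde x,\tilde F$. Then $\tilde FR\le CMh^2$. For type $0$ this follows from Lemma \ref{basic}(b), and for type $\beta$ from the left inequality in \eqref{two} with $q=\tilde x^+\le b_{\tilde l}$. Hence $\tilde F\le F/2$ for $K_0$ large.

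Now consider the intervals of $\mathcal J$ which lie in $I_{\alpha,j}$ and satisfy $2^\kappa\le h(J)<2^{\kappa+1}$, where $\kappa\in\mathbb Z$. For them $R\le6\rho_j$, so
$$K4^\kappa/(12\rho_j)<F\le B_{\alpha,j}/\rho_j.$$
Put $Z=12B_{\alpha,j}/K$. There are no such intervals unless $4^\kappa<Z$, and then there are at most $(2m+1)(1+\log_2(Z/4^\kappa))$. Multiplying by $4^{\kappa+1}$ and summing over $\kappa$ gives at most $CZ$. Sum over $j$ and use Lemma \ref{sumB}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Suppose that $\Theta_T\to\infty$. All the objects below may depend on $T$. Limits and the symbol $o(\cdot)$ refer to $T\to\infty$ along a sequence, which we replace by a subsequence finitely many times.

\medskip\noindent{\em Step 1: choice of an interval.}
Let $\Sigma\subseteq\Lambda$ be maximal with $\limsup\Theta_T^\Sigma/\Theta_T>0$; the empty set has this property. Along a sequence of $T$ there are families of non-overlapping $\Sigma$-slow intervals in $[0,T]$ with $h(J)>0$ and $\sum_Jh(J)^2\ge c\Theta_T$. For $J=[k,n]$ in such a family put
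$$\mathcal E(J)\coloneqq\ell(J)+\|e_k-e_n\|^2+\sum_{\alpha\notin\Sigma}\sum_jh(J\cap I_{\alpha,j})^2,\qquad\mathcal M(J)\coloneqq W(J)+\sum_{t_{\alpha,j}\in J}B_{\alpha,j}.$$
Lemma \ref{basic}(a), (e) and the maximality of $\Sigma$ give $\sum_J\mathcal E(J)=o(\Theta_T)$. Lemma \ref{sumB} and \eqref{sumW} give $\sum_J\mathcal M(J)\le C\Theta_T$.

If $\varepsilon=\varepsilon_T>0$ tends to $0$ slowly enough, the intervals with $\mathcal E(J)>\varepsilon^4h(J)^2$ contribute $o(\Theta_T)$ to $\sum_Jh(J)^2$. Those with $\mathcal M(J)>Mh(J)^2$ contribute at most $C\Theta_T/M$. Fix $M$ large, and apply Lemma \ref{tame}, with $M+1$ and a large fixed $K$, to the other intervals. We obtain an interval $J$ such that, with $h\coloneqq h(J)>0$,
\begin{equation}\label{choice}
\mathcal E(J)\le\varepsilon^4h^2,\qquad\mathcal M(J)\le Mh^2,\qquad\pi_\alpha(J)\le Kh^2\quad(\alpha\in\Sigma).
\end{equation}
In particular, inside $J$ all steps $b_{l+1}-b_l$ and all differences $e_l-e_{l'}$ have norm at most $\varepsilon^2h$.

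Call a subinterval $J'\subseteq J$ {\em large} if $\liminf h(J')/h>0$. Since the steps are $o(h)$, a large interval can be split into two large ones, and so into any fixed number of them.

\medskip\noindent{\em Step 2: good times.}
Put
$$\Omega_l\coloneqq\sum_{\alpha\notin\Sigma}R_\alpha(l)\phi_\alpha,\qquad\lambda^\Sigma\coloneqq\sum_{\alpha\in\Sigma}\xi_\alpha(\lambda)\phi_\alpha\quad(\lambda\in V).$$
The functions $\Omega_l$ increase with $l$, and $|\lambda-\lambda^\Sigma|\le2\Omega_n$ if $\lambda=S([k,n])$. Call $l\in J$ {\em good} if
\begin{equation}\label{good}
\ip{b_l}{\Omega_l}\le6m\varepsilon h^2.
\end{equation}
A time which is not good lies in an epoch $I_{\alpha,j}$ with $\alpha\notin\Sigma$ and $B_{\alpha,j}>\varepsilon h^2$. By \eqref{choice}, at most $2m+M/\varepsilon$ such epochs meet $J$, and each has $h(J\cap I_{\alpha,j})\le\varepsilon^2h$. So a subinterval $J'$ without good times has $h(J')\le2(2m+M/\varepsilon)\varepsilon^2h=o(h)$. It follows that every large interval contains good times $k<n$ with $\liminf\|b_n-b_k\|/h>0$.

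\medskip\noindent{\em Step 3: three kinds of pieces.}
Write $\ip{\cdot}{\cdot}_i$ and $\|\cdot\|_i$ for the inner product and the norm of $L^2(Y_i)$. Call $Y_i$ {\em slow} if both of its coordinates belong to $\Sigma$. For any other piece, let $(\xi,\phi)$ be its coordinate in $\Sigma$, or $(0,0)$ if it has none, and put $g_l\coloneqq\max_{l'\le l}\xi(S_{l'})-\xi(S_l)$. By Lemma \ref{basic}(e),
\begin{equation}\label{flat}
|\hat b_l-g_l\phi|\le2\Omega_l\quad\text{on }Y_i.
\end{equation}
Let $\eta\coloneqq10^{-3}$. We claim that there is a large interval $J^*$ on which each piece that is not slow is of one of two kinds:
\begin{itemize}
\item {\em light}: $\|\hat b_l\|_i=o(h)$, uniformly over the good $l\in J^*$;
\item {\em heavy}: there is $g>0$ with $|g_l-g|\le\eta g$ for all $l\in J^*$.
\end{itemize}
Both properties pass to subintervals, so we can treat the pieces one at a time. Split the current interval into two large parts. If $Y_i$ is light on the second part, keep that part. Otherwise, along a subsequence, the second part contains a good $n$ with $\|\hat b_n\|_i\ge\delta h$, for a fixed $\delta>0$.

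Put $g=g_n$ and $E=Y_i\cap\{8\Omega_n\le\eta g\phi\}$. On $Y_i\setminus E$ we have $\hat b_n\le C\Omega_n$ by \eqref{flat}, so $\|\hat b_n\one_{Y_i\setminus E}\|^2\le C\ip{b_n}{\Omega_n}=o(h^2)$. On $E$ we have $\hat b_n\le(1+\eta)g\phi$. Hence eventually $\|g\phi\one_E\|\ge\delta h/2$, and $g>0$. If $l\le n$ and $|g_l-g|>\eta g$, then \eqref{flat} gives $|\hat b_l-\hat b_n|\ge\eta g\phi/2$ on $E$. For $l\in J$ this implies $\|b_l-b_n\|\ge\eta\delta h/4-o(h)$. So the longest subinterval $[k,n]$ of the current interval on which $|g_l-g|\le\eta g$ is large: either it contains the first part, or the last estimate applies to $l=k-1$. The claim follows.

\medskip\noindent{\em Step 4: a triangular matrix.}
Choose non-overlapping intervals $J_\nu=[k_\nu,n_\nu]\subseteq J^*$, $1\le\nu\le3m+1$, in increasing order, with good endpoints and $\liminf\|\Delta(J_\nu)\|/h>0$. Write $\Delta_\nu=\Delta(J_\nu)$ and $\lambda_\nu=S(J_\nu)$. By \eqref{choice} we may assume that the finite limits
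$$G^\alpha_{\nu'\nu}\coloneqq\lim h^{-2}\ip{\Delta_{\nu'}}{\phi_\alpha}\,\xi_\alpha(\lambda_\nu)\qquad(\alpha\in\Sigma)$$
exist, and that the signs of the $\xi_\alpha(\lambda_\nu)$ do not depend on $T$. Each matrix $G^\alpha$ has rank at most $1$. So $G\coloneqq\sum_{\alpha\in\Sigma}G^\alpha$, whose entries are $\lim h^{-2}\ip{\Delta_{\nu'}}{\lambda_\nu^\Sigma}$, has rank at most $2m$.

Let $\nu<\nu'$. By \eqref{good},
\begin{equation}\label{later}
\ip{|\Delta_{\nu'}|}{\Omega_{n_\nu}}\le\ip{b_{k_{\nu'}}+b_{n_{\nu'}}}{\Omega_{n_\nu}}=o(h^2).
\end{equation}
By Lemma \ref{basic}(b), $|\ip{\Delta_{\nu'}}{\lambda_\nu}|=|\ip{d_{n_{\nu'}}-d_{k_{\nu'}}}{\lambda_\nu}|\le2\ell(J)=o(h^2)$. Thus $G_{\nu'\nu}=0$, and $G$ is triangular.

In Step 5 we show that, for each $i$ and for all $\nu$ with at most one exception,
\begin{equation}\label{diag}
\ip{\Delta_\nu}{\Delta_\nu+\lambda_\nu^\Sigma}_i\le\ip{b_{n_\nu}}{y(J_\nu)}_i+o(h^2).
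\end{equation}
Then for at least $2m+1$ values of $\nu$ we can sum \eqref{diag} over all $i$. Since $\Delta_\nu$ vanishes outside $\bigcup_iY_i$, Lemma \ref{basic}(d) yields
$$\ip{\Delta_\nu}{\lambda_\nu^\Sigma}\le-\tfrac12\|\Delta_\nu\|^2+o(h^2),$$
so $G_{\nu\nu}<0$. Hence $G$ has rank at least $2m+1$, a contradiction.

\medskip\noindent{\em Step 5: proof of \eqref{diag}.}
We drop the index $\nu$ where possible and write $y=y(J_\nu)$.

{\em Slow pieces.} Here $\Delta+\lambda^\Sigma=y\ge0$ and $\Delta\le b_n$, so \eqref{diag} is immediate.

{\em Light pieces.} Here $\|\Delta_\nu\|_i=o(h)$ for all $\nu$, and $\lambda^\Sigma=\xi(\lambda)\phi$ on $Y_i$. If $\xi(\lambda)\ge0$, then
$$\ip{\Delta}{\lambda^\Sigma}_i\le\ip{\Delta^+}{\lambda^\Sigma}_i\le\ip{\Delta^+}{y-\Delta+2\Omega_n}_i\le\ip{b_n}{y}_i+o(h^2).$$
So \eqref{diag} can fail only if $\xi=\xi_\alpha$ with $\alpha\in\Sigma$, $\xi(\lambda_\nu)<0$ and $G^\alpha_{\nu\nu}\ne0$. Suppose that this happens for two indices $\nu<\nu'$. From $y(J_\nu)\ge0$ we get $|\xi(\lambda_\nu)|\phi\le\Delta_\nu+2\Omega_{n_\nu}$ on $Y_i$. Pairing this with $|\Delta_{\nu'}|$ and using \eqref{later}, we find $G^\alpha_{\nu'\nu}=0$. But $G^\alpha$ has rank at most $1$, so $G^\alpha_{\nu\nu}G^\alpha_{\nu'\nu'}=G^\alpha_{\nu'\nu}G^\alpha_{\nu\nu'}=0$, which is absurd.

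{\em Heavy pieces.} We work on $Y_i$. As $g>0$, exactly one of its coordinates, say $\alpha$, lies outside $\Sigma$, and $\Omega_l=R_\alpha(l)\phi_\alpha$. Since $g_l>0$ on $J^*$, the running maximum of $\xi(S_l)$ is constant there. Therefore
\begin{equation}\label{small}
|\xi(S(J'))|\le2\eta g\qquad(J'\subseteq J^*).
\end{equation}
Moreover, by \eqref{flat},
\begin{equation}\label{pos}
b_l\ge g\phi/2>0\quad\text{on }\{8\Omega_l<g\phi\}\qquad(l\in J^*).
\end{equation}
Consider the subsets $E_1\coloneqq\{8\Omega_n<g\phi\}$ and $E_2\coloneqq\{64\Omega_k<g\phi\le8\Omega_n\}$ of $Y_i$.

On $E_1$ we have $y=0$, by \eqref{pos} and Lemma \ref{basic}(c). So $|\Delta+\lambda^\Sigma|\le2\Omega_n$ and $|\Delta|\le2\eta g\phi+2\Omega_n\le b_n$ there. Thus $E_1$ contributes at most $2\ip{b_n}{\Omega_n}=o(h^2)$ to the left side of \eqref{diag}.

At a point of $E_2$ put $t=g\phi/\phi_\alpha$, so that $64R_\alpha(k)<t\le8R_\alpha(n)$. Choose $j$ with $t/64<\rho_j\le t/32$. Then $I_{\alpha,j}\subseteq[k,n]$, and at our point $8\Omega_l<g\phi$ for all $l\in I_{\alpha,j}$. So $y(I_{\alpha,j})$ vanishes at this point, and \eqref{epoch} and \eqref{small} give
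$$|\Delta(I_{\alpha,j})|=|S(I_{\alpha,j})|\ge\tfrac12\rho_j\phi_\alpha-2\eta g\phi\ge g\phi/200.$$
Consequently $u\coloneqq g\phi\one_{E_2}$ satisfies $\|u\|^2\le200^2\mathcal E(J)=o(h^2)$.

On $E\coloneqq Y_i\setminus E_1$ we have $g\phi\le64\Omega_k+u$. For $l\in\{k,n\}$, \eqref{flat} then gives $\hat b_l\le130\Omega_l+2u$ on $E$, whence
$$\|\hat b_l\one_E\|^2\le130\ip{b_l}{\Omega_l}+2\|u\|\,\|\hat b_l\one_E\|.$$
So $\|\hat b_l\one_E\|=o(h)$, and therefore $\|\Delta\one_E\|=o(h)$. Finally, $|\lambda^\Sigma|\le g\phi$ by \eqref{small}, so
$$\ip{|\Delta|\one_E}{|\lambda^\Sigma|}\le64\ip{b_k+b_n}{\Omega_k}+h\|u\|=o(h^2).$$
Thus $E$ also contributes $o(h^2)$. This proves \eqref{diag} and the theorem. \qed

\subsection{Consequences}
The first corollary contains the main theorem of \cite{BM}.

\begin{coro}\label{triple}
Let $v_1,\dots,v_N$ be vectors of a Hilbert lattice $X$ with $|v_i|\land|v_j|\land|v_k|=0$ for all distinct $i,j,k$. If $A=\{x\colon\ip{x}{v_i}=c_i,\ 1\le i\le N\}$ meets $X^+$, then all alternating projection sequences with respect to $A$ and $X^+$ converge in norm to a point of $A\cap X^+$.
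\end{coro}

\begin{proof}
Partition $Y$ according to the set of indices $i$ with $v_i\ne0$. On each part at most two of the $v_i$ are non-zero, so their span is piecewise planar.
\end{proof}

The second contains the results of \cite[Section 4]{BM}, without their sign conditions.

\begin{coro}
In $X=\ell^2(\N)$ the conclusion of Corollary \ref{triple} holds whenever the set $\supp(v_i)\cap\supp(v_j)\cap\supp(v_k)$ is finite for all distinct $i,j,k$.
\end{coro}

\begin{proof}
Only finitely many points lie in three or more supports. Make each of them a part of its own, and partition the others as before.
\end{proof}

\section{Sharpness: pieces of dimension three}
Conditions on supports, such as that of Corollary \ref{triple}, say that $v=(v_1,\dots,v_N)$ takes its values in a union of coordinate subspaces of $\R^N$. Theorem \ref{main} is the best possible result of this kind, even if arbitrary subspaces are allowed.

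\begin{thm}\label{sharp}
Let $D$ be a finite union of linear subspaces of $\R^N$. The following are equivalent.
\begin{itemize}
\item[1)] Each of the subspaces has dimension at most $2$.
\item[2)] For every $(Y,\mu)$, every $v\in L^2(Y,\mu;\R^N)$ with values in $D$, and every translate $A$ of $\{v_1,\dots,v_N\}^\perp$ which meets the cone, all alternating projection sequences converge in norm.
\item[3)] The same holds in $\ell^2(\N)$ for $A=\{v_1,\dots,v_N\}^\perp$.
\end{itemize}
\end{thm}

The construction below borrows Hundal's idea \cite{Hu} of driving the iterates along a curve through infinitely many basis vectors, by steps whose squares are summable.

\begin{proof}
If 1) holds, partition $Y$ according to a subspace containing the value of $v$. Theorem \ref{main} then gives 2), and 2) clearly implies 3). To prove that 3) implies 1), it suffices to find $v_1,v_2,v_3\in X=\ell^2(\N)$ for which norm convergence fails. Indeed, composing $(v_1,v_2,v_3)$ with a linear injection of $\R^3$ into $D$ does not change the span of the components.

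Let $\theta_0<\theta_1<\cdots$ enumerate $\bigcup_{j\ge10}\big([j,j+1)\cap2^{-j}\mathbb Z\big)$, and let $j(q)\coloneqq\lfloor\theta_q\rfloor$. Label the standard basis of $X$ as $\mathbf e_j$ $(j\ge9)$ and $\mathbf f_p$ $(p\ge0)$. With $\chi_j(t)=(1-|t-j|)^+$, put
$$L_j\coloneqq\mathbf e_j-\sum_p4^{j(p)}\chi_j(\theta_p)\mathbf f_p\qquad(j\ge10).$$
For positive coefficients to be chosen, let
$$v_1=\sum_{j\text{ odd}}\delta_jL_j,\qquad v_2=\sum_{j\text{ even}}\delta_jL_j,\qquad v_3=\sum_j\delta_j'\mathbf e_j+\sum_p\delta_p''\mathbf f_p.$$
The $q$-th truncation of this triple keeps the terms with $j\le j(q)+1$ in $v_1$ and $v_2$, and those with $j<j(q)$ or $p<q$ in $v_3$. It is linearly independent, as the coordinates $\mathbf e_9,\mathbf e_{10},\mathbf e_{11}$ show. It lies in the finite-dimensional sublattice
$$X_q\coloneqq\spa\{\mathbf e_j,\mathbf f_p\colon j\le j(q)+1,\ \theta_p<j(q)+2\}.$$
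Let $K_q$ be the cone of the non-negative vectors of $X_q$ which are orthogonal to the $q$-th truncation.

Fix $q$ and write $j=j(q)$. A non-negative $x\in X_q$ belongs to $K_q$ exactly when its coordinates along $\mathbf e_i$ $(i<j)$ and $\mathbf f_p$ $(p<q)$ vanish and $x\perp L_j,L_{j+1}$. So $K_q$ is generated by the vectors
$$u_p\coloneqq\chi_j(\theta_p)\mathbf e_j+\chi_{j+1}(\theta_p)\mathbf e_{j+1}+4^{-j(p)}\mathbf f_p,\qquad\theta_q\le\theta_p<j+2.$$
Those with $\theta_q<\theta_p\le j+1$ belong to $K_{q+1}$. Let $\psi\coloneqq\ip{\cdot}{\mathbf e_j+\mathbf e_{j+1}}$. We have $\psi(u_q)=1$ and $\|u_q-u_{q+1}\|\le3\cdot2^{-j}$. If $\theta_p>j+1=\theta_{p'}$, then $\psi(u_p)\ge2^{-j-1}$ and $\|u_p-\psi(u_p)u_{p'}\|\le2\cdot4^{-j-1}$. Thus $\dist(u_p,K_{q+1})\le3\cdot2^{-j}\psi(u_p)$ for every generator. The distance from a convex cone is sublinear, so
\begin{equation}\label{cones}
\dist(x,K_{q+1})\le\eta_q\|x\|\quad(x\in K_q),\qquad\text{where }\eta_q\coloneqq5\cdot2^{-j(q)}.
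\end{equation}
Note that $\sum_q\eta_q^2=25\cdot2^{-9}<1/20$.

Fix a unit vector $b_0\in K_0$, and let $\{b_n^q\}$ be the sequence generated from $b_0$ by the $q$-th truncation. It stays in the unit ball of $X_q$, so by Bregman's theorem it converges in norm to a point of $K_q$. For fixed $n$, the $n$-th iterate depends continuously on the triple, as long as the triple is linearly independent. We choose the coefficients, together with times $0=n_0<n_1<\cdots$, so that
\begin{equation}\label{induction}
\dist(b^q_{n_q},K_q)<\eta_q,\qquad\|b^q_{n_q}\|^2>\frac12-4\sum_{p<q}\eta_p^2>\frac14.
\end{equation}
For $q=0$ take all the coefficients involved equal to $1$.

Assume \eqref{induction} for $q$. Choose a closed ball $\mathcal U_q\subseteq X^3$ of positive radius at most $2^{-q}$, centred at the $q$-th truncation, which consists of independent triples with $\|b_{n_q}\|>1/2$ and lies in $\mathcal U_{q-1}$ if $q\ge1$. By \eqref{cones}, $\dist(b^q_{n_q},K_{q+1})<2\eta_q$. Take the new coefficients so small that the next truncation is interior to $\mathcal U_q$, and that $x\coloneqq b^{q+1}_{n_q}$ satisfies both $\dist(x,K_{q+1})<2\eta_q$ and the norm bound in \eqref{induction}.

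Let $u\coloneqq P_{K_{q+1}}(x)$ and $n\ge n_q$. For $t>0$ the point $tu$ is fixed by both projections, so $\|b_n^{q+1}-tu\|\le\|x-tu\|$. Letting $t\to\infty$ gives $\ip{b_n^{q+1}}{u}\ge\ip{x}{u}=\|u\|^2$. Hence
$$\|b_n^{q+1}\|^2\ge\|u\|^2=\|x\|^2-\dist(x,K_{q+1})^2>\|x\|^2-4\eta_q^2,$$
and \eqref{induction} holds for $q+1$ if $n_{q+1}$ is large.

The truncations converge to a triple $(v_1,v_2,v_3)$ which lies in every $\mathcal U_q$. Its iterates satisfy $\|b_{n_q}\|>1/2$ for all $q$. All the coordinates of $v_3$ are positive, so $\{v_1,v_2,v_3\}^\perp\cap X^+=\{0\}$. The iterates therefore converge to $0$ weakly but not in norm.
\end{proof}

\begin{rmk}
By Theorem \ref{sharp}, the conjecture recalled in the Introduction needs some hypothesis on $V$. The theorem says nothing about cones $D$ which are not unions of subspaces. A natural next case is the cone over an algebraic curve, which corresponds to weighted polynomial moments in one variable. Our proof uses the coordinates of Lemma \ref{normal} and does not cover it.
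\end{rmk}

\end{document}
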